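# Adaptive density estimation with the best data augmentation as oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider density estimators that average each observation over a random transformation, drawn from a probability measure $\mu$ on a group $G$ of measure-preserving maps. We construct one estimator whose mean integrated squared error (MISE) is at most $1+O(1/\log n)$ times that of the best $\mu$, plus $n^{-1+\delta}$, for every $\delta>0$ and all large $n$. The measure $\mu$ is unrestricted, $G$ need not be commutative, and no invariance of the density is assumed. The result is proved in two settings. In the first, $G$ is any group of permutations of a finite set $\mathcal X$ with $\log(|\mathcal X||G|)=n^{o(1)}$, and the density has a known fixed bound. In the second, $G$ consists of all volume-preserving affine maps of $\mathbb R^d$, and the density is bounded, with a moment and an $L_2$-smoothness of some positive order. There the remainder is negligible at every such density, which gives a theorem of Stone's type. The main tool shows that the displacements of an almost invariant function lie close to a subspace of small dimension. For signed measures $\mu$ of total variation at most 3, the finite result is false even in rate.

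**Keywords:** adaptive density estimation; data augmentation; kernel oracle; oracle inequalities; random walks on groups

## 1. Introduction

Rigollet (2006) showed that a single estimator of a density on the line can compete with many kernels and all bandwidths at once. His proof uses two facts: kernel estimators are diagonal in the Fourier basis, and the multipliers he allows are monotone. This paper gives up both. A non-negative kernel smooths by moving each observation by a random translation. We move it instead by a random element of a non-commutative group, with an arbitrary law, and show that the best law can still be matched with a leading constant tending to one.

Let $X_1,\dots,X_n$ be independent with density $p\in L_2(\mathcal X)$, where $\mathcal X$ is a standard $\sigma$-finite measure space. The MISE of an estimator $\hat p$ is $R_n(\hat p,p)=\mathbb E\|\hat p-p\|^2$. Let $G$ be a locally compact second countable group acting measurably on $\mathcal X$ and preserving its measure. We write $(gf)(x)=f(g^{-1}x)$ and assume that $g\mapsto gf$ is continuous in $L_2$.

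For a probability measure $\mu$ on $G$, let $k_\mu(\cdot,x)$ be the density of $gx$ when $g\sim\mu$. The *augmentation estimator* is

$$\hat p_\mu=\frac1n\sum_{i=1}^n k_\mu(\cdot,X_i).$$

Put $A_\mu f=\int gf\,\mu(dg)$ and $v_\mu(x)=\|k_\mu(\cdot,x)\|^2$, with $v_\mu(x)=\infty$ if $gx$ has no square-integrable density. Then

$$R_n(\hat p_\mu,p)=\|A_\mu p-p\|^2+\frac1n\int v_\mu p-\frac1n\|A_\mu p\|^2. \tag{1.1}$$

The *augmentation oracle* knows $p$ and has risk

$$R_n^*(p)=\inf_\mu R_n(\hat p_\mu,p),$$

where the infimum runs over all probability measures on $G$. For the volume-preserving affine maps of $\mathbb R^d$, it chooses among all non-negative kernels and all bandwidth matrices. It can also use rotations about any centre, reflections and shears, whether they preserve $p$ exactly or only approximately.

Oracle inequalities for kernel estimators go back to Stone (1984), who treated the bandwidth of a fixed kernel. Rigollet (2006) and Dalelane (2005) covered kernels with monotone Fourier transform, and Efromovich (2008) developed the blockwise approach further. Rigollet and Tsybakov (2007), Goldenshluger and Lepski (2011) and Lerasle *et al.* (2016) aggregate or select within finite collections or families of controlled complexity. General convex aggregation is too costly for our purpose: for more than $\sqrt n$ functions its price in regression is at least of order $n^{-1/2}$ (Tsybakov 2003).

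The variance reduction due to a given augmentation is studied by Chen *et al.* (2020). Benton *et al.* (2020) and Chatzipantazis *et al.* (2021) propose methods for learning its law. Tahmasebi and Weber (2025) and Tahmasebi *et al.* (2026) show that a few random elements can replace the average over a known group, in the spirit of Alon and Roichman (1994). Hsieh *et al.* (2025) sparsify Cayley graphs of arbitrary finite groups while preserving the form $\langle f,f-A_\mu f\rangle$. We know of no earlier oracle inequality for $R_n^*$ over a non-commutative group with leading constant tending to one.

This paper establishes the inequality

$$R_n(\tilde p_n,p)\le\Big(1+\frac{C_0}{\log n}\Big)R_n^*(p)+n^{-1+\delta} \tag{1.2}$$

for every $\delta>0$ and all large $n$, in two settings:

- any permutation group of a finite set with $\log(|\mathcal X||G|)=n^{o(1)}$, for densities with a known fixed bound;
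- the volume-preserving affine group of $\mathbb R^d$, for bounded densities with a moment and an $L_2$-smoothness of some positive order.

The main obstacle is the bias. Sampling a few elements from $\mu$ approximates $A_\mu$ in operator norm. But this error then acts on $p$, whose norm is of order one, while the bias $A_\mu p-p$ tends to zero. When the operators commute, one can correct this frequency by frequency. When they do not, the oracle might encode unknown features of $p$ in the weights of $\mu$, and signed weights really can do so. We prove that non-negative weights cannot.

Section 2 constructs the estimator and proves a general oracle inequality. Section 3 applies it to finite groups and gives two lower bounds. Section 4 treats $\mathbb R^d$. The proof of the structural result, Theorem 2.1, is deferred to Section 6.

## 2. Application of sparse averaging to density estimation

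Throughout, $n\ge1000$, $\theta=1/\log n$, $H\ge\log n$, and $J\ge1$ is an integer. We write $a\lesssim b$ if $a\le H^{C}b$ for a constant $C$ depending only on $J$. For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_*$ are the operator, Hilbert–Schmidt and nuclear norms.

### 2.1. Displacements of an almost invariant function

Let $\operatorname{vol}$ be a left Haar measure on $G$.

**Assumption A.** *There are compact sets $U,U_0\subset G$ with $\operatorname{vol}(U_0)>0$ such that*

1. *$U$ contains $\{g:\|gp-p\|\le\|p\|\}$;*
2. *$\operatorname{vol}(U^kU_0)\le e^{kH}\operatorname{vol}(U_0)$ for all $k\ge1$;*
3. *$\|zgp-gp\|\le n^{-2}\|p\|$ for all $z\in U_0$ and $g\in U$.*

For a finite group, this holds with $U=G$ and $U_0=\{e\}$ whenever $H\ge\log|G|$.

**Theorem 2.1.** *Under Assumption A, for every probability measure $\mu$ on $G$ there is a subspace $E\subset L_2$ with $\dim E\le2Jn^{1/J}$ such that*

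$$\int\operatorname{dist}(gp-p,E)\,\mu(dg)\lesssim\|A_\mu p-p\|+\frac{\|p\|}{n}. \tag{2.1}$$

The proof is in Section 6. For $E=\{0\}$, the identity

$$\int\|gp-p\|^2\,\mu(dg)=2\langle p,p-A_\mu p\rangle \tag{2.2}$$

gives only the square root of the bias. For small translations of a smooth function, (2.1) is Taylor's formula, with $E$ spanned by the partial derivatives. The theorem supplies a substitute for these derivatives, even on a finite group.

### 2.2. Discretization

Take disjoint *cells* $F_1,\dots,F_N\subset\mathcal X$ of equal measure $a$, with union $\mathcal X_0$. Group them into *coarse cells* of equal measure $a_0$. Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto the spans of the indicators of the cells and of the coarse cells. We identify the range of $\Pi$ with $\mathbb R^N$ through the orthonormal basis $e_x=a^{-1/2}\mathbb 1_{F_x}$.

The restriction of $\Pi_0g$ to this range has matrix

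$$T_g(y,x)=|D_y\cap gF_x|/a_0, \tag{2.3}$$

where $D_y$ is the coarse cell containing $F_y$ and $|\cdot|$ is the measure of $\mathcal X$. This matrix is *doubly substochastic*: its entries are non-negative, and its row and column sums are at most one. In particular $\|T_g\|\le1$.

**Assumption B.** *We are given a finite set $\mathcal T$ of doubly substochastic $N\times N$ matrices, not depending on $p$, such that every $T_g$ is within $1/(nN)$ of $\mathcal T$ in operator norm. Moreover,*

$$\log(2nN|\mathcal T|)\le H,\qquad\|p-\Pi_0p\|\le1/n,\qquad\|\Pi p-p\mathbb 1_{\mathcal X_0}\|_1\le a_0.$$

We use the matrix Hoeffding inequality (Tropp 2012, Theorem 1.3, applied to the symmetric dilation). If $A_1,\dots,A_m$ are i.i.d. $N\times N$ matrices of norm at most one and mean $A$, then

$$\mathbb P\Big(\Big\|\frac1m\sum_{i}A_i-A\Big\|\ge\varepsilon\Big)\le2Ne^{-m\varepsilon^2/32}. \tag{2.4}$$

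This is at most $1/4$ when $m\ge32\varepsilon^{-2}\log(8N)$.

### 2.3. Short descriptions of the bias and the variance

For $1\le s\le|\mathcal T|$, let $\mathcal B_s$ be the set of sums $\sum_{i\le s}w_iT_i$, where $T_i\in\mathcal T$ and each $w_i\in[0,1]$ is a multiple of $1/(ns)$. Then $\log|\mathcal B_s|\le4sH$. The first lemma combines Carathéodory's theorem with Maurey's sampling argument (Pisier 1981).

**Lemma 2.1.** *Let $\pi$ be a probability measure on $\mathcal T$ with mean $A$. Let $f\in\mathbb R^N$, let $E\subset\mathbb R^N$ be a subspace of dimension $k$, and put $\gamma=\int\operatorname{dist}(Tf-f,E)\,\pi(dT)$. For every integer $m\ge32\theta^{-2}\log(8N)$ there are $s\le m(k+2)$ and $B\in\mathcal B_s$ with*

$$\|B-A\|\le2\theta,\qquad\|(B-A)f\|\le\frac{4\gamma}{\sqrt m}+\frac{\|f\|}n.$$

**Proof.** Consider the probability measures on $\mathcal T$ under which $\operatorname{dist}(Tf-f,E)$ and the projection of $Tf-f$ onto $E$ have the same means as under $\pi$. They form a polytope cut out by $k+2$ linear equations, so its vertices have at most $k+2$ atoms. Write $\pi$ as the expectation of a random vertex, and let $A_1$ be the mean matrix of that vertex. Then $\mathbb EA_1=A$. The vector $(A_1-A)f$ is orthogonal to $E$ and has norm at most $2\gamma$.

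Let $B'$ be the average of $m$ independent copies of $A_1$. By Chebyshev's inequality and (2.4), with positive probability $\|(B'-A)f\|\le4\gamma/\sqrt m$ and $\|B'-A\|\le\theta$. Rounding the weights of $B'$ down changes it by at most $1/n$ in norm. □

The matrix $B$ has the right bias, but it averages too few terms to have a small variance. A second matrix provides the variance. We control it column by column, which avoids any lower bound on $p$.

**Lemma 2.2.** *There is a set $\mathcal W$ of matrices, depending only on $\mathcal T$ and $n$, with $\log|\mathcal W|\lesssim1$ and the following property. For every $A$ in the convex hull of $\mathcal T$, some $W\in\mathcal W$ satisfies*

$$\|W-A\|\le\theta,\qquad\|We_x\|\le(1+\theta)\|Ae_x\|\quad\text{for all }x.$$

**Proof.** Put

$$L=\lfloor\log_2N\rfloor+2,\qquad\eta=\frac{\theta}{2L^2},\qquad\varepsilon=\frac{\theta\eta^2}{12},\qquad m=\lceil32\varepsilon^{-2}\log(8N)\rceil.$$

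Let $A$ be the mean of a probability measure $\pi$ on $\mathcal T$. By (2.4), some average $B$ of $m$ elements of $\mathcal T$ satisfies $\|B-A\|\le\varepsilon$. We build $W$ in $L$ rounds. The set of columns still to be treated in round $i$ is $\Omega_i$, with $\Omega_1=\{1,\dots,N\}$, and $P_i$ is the coordinate projection onto $\Omega_i$.

*Thresholding.* Take a singular value decomposition $BP_i=\sum_js_ju_jv_j^\top$. Put $\sigma_j=(s_j-i\eta)_+$ and $W_i=\sum_j\sigma_ju_jv_j^\top$, and let $k_i$ be the rank of $W_i$. Then $\|W_i\|_*\le k_i$ and

$$\|BP_i-W_i\|\le i\eta,\qquad\langle W_ie_x,Be_x\rangle\ge\|W_ie_x\|^2\quad(x\in\Omega_i). \tag{2.5}$$

Set $r_y=\sum_j\sigma_ju_j(y)^2$ and $c_x=\sum_j\sigma_jv_j(x)^2$. We have $W_i(y,x)^2\le r_yc_x$, and both $\sum_yr_y$ and $\sum_xc_x$ are at most $k_i$.

*Testing the columns.* In this step $x$ ranges over the non-zero columns of $W_i$. Define $\phi_x(T)=\sum_yW_i(y,x)_+T(y,x)$. For doubly substochastic $T$, we have $\phi_x(T)\ge0$ and, by the Cauchy–Schwarz inequality,

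$$\sum_x\frac{\phi_x(T)^2}{c_x}\le\sum_{x,y}T(y,x)r_y\le k_i. \tag{2.6}$$

Draw $T_1,\dots,T_m$ independently from $\pi$, let $B'$ be their average, and put

$$\ell_x=\phi_x(B')-\frac{\varepsilon}{2mc_x}\sum_{j=1}^m\phi_x(T_j)^2-\frac{c_x\log(4N)}{m\varepsilon}.$$

This is a lower confidence bound of the kind used by Catoni (2012). Indeed, $e^{z-z^2/2}\le1+z$ for $z\ge0$. Applying this with $z=\varepsilon\phi_x(T_j)/c_x$ and using Markov's inequality gives $\mathbb P(\ell_x>\phi_x(A))\le1/(4N)$.

We can therefore fix a draw for which $\ell_x\le\phi_x(A)$ for all $x$ and $\|B'-A\|\le\varepsilon$. The differences $\phi_x(B')-\ell_x$ are non-negative, and by (2.6) their sum is at most $\varepsilon k_i$.

Let $\Omega_{i+1}$ be the set of non-zero columns with $(1+\theta)\ell_x<\|W_ie_x\|^2$. Since $\ell_x\le\phi_x(A)\le\|W_ie_x\|\|Ae_x\|$, we obtain

$$\|W_ie_x\|\le(1+\theta)\|Ae_x\|\qquad(x\in\Omega_i\setminus\Omega_{i+1}). \tag{2.7}$$

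*The rank halves.* Write $P=P_{i+1}$. By (2.5), the bound $\|B-B'\|\le2\varepsilon$ and the non-negativity of $B'$,

$$\|W_iP\|_{\rm HS}^2\le\langle W_iP,B\rangle_{\rm HS}\le\sum_{x\in\Omega_{i+1}}\phi_x(B')+2\varepsilon k_i\le\frac{\|W_iP\|_{\rm HS}^2}{1+\theta}+3\varepsilon k_i.$$

Hence $\|W_iP\|_{\rm HS}^2\le6\varepsilon k_i/\theta=\eta^2k_i/2$, and $W_iP$ has at most $k_i/2$ singular values above $\eta$. Since $\|BP-W_iP\|\le i\eta$, Weyl's inequality gives $k_{i+1}\le k_i/2$. Thus $k_L=0$ and $\Omega_{L+1}$ is empty.

Put $W=\sum_{i\le L}W_i(P_i-P_{i+1})$. Its columns satisfy (2.7), and $\|W-A\|\le\varepsilon+\sum_{i\le L}i\eta\le\theta$. Finally, $W$ is a function of the $(L+1)m$ chosen elements of $\mathcal T$. Let $\mathcal W$ be the range of this function. Then $\log|\mathcal W|\le(L+1)mH\lesssim1$. □

### 2.4. The augmentation oracle

Fix $M\ge1$. Put $n_2=\lceil\theta n\rceil$ and $n_1=n-n_2$. Let

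$$\xi=\frac1{n_1a}\sum_{i\le n_1}\sum_x\mathbb 1\{X_i\in F_x\}\mathbb 1_{F_x}$$

be the histogram of the first $n_1$ observations. For each $s$, each $B\in\mathcal B_s$ and each $W\in\mathcal W$ with $\|B-W\|\le3\theta$, define

$$\hat p_{B,W}=(I-B+W)^{-1}W\xi. \tag{2.8}$$

Thus $\hat p_{B,W}$ is the solution $f$ of $f=W\xi+(B-W)f$: the data are smoothed by $W$, and the bias of $W$ is then corrected using $B$.

Clip each of these functions to $[0,M]$, and list the results as $f_1,f_2,\dots$ A candidate with parameter $s$ receives the weight $\omega_j=s+\log|\mathcal B_s|+\log|\mathcal W|$, so that $\sum_je^{-\omega_j}\le1$. Our estimator $\tilde p_n$ is the candidate that minimizes

$$\|f_j\|^2-\frac2{n_2}\sum_{i>n_1}f_j(X_i)+\lambda\omega_j,\qquad\lambda=\frac{5M}{\theta n_2}. \tag{2.9}$$

It does not depend on $J$.

**Theorem 2.2.** *Let $p\le M$ and let Assumptions A and B hold. Then, for every $J\ge1$,*

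$$R_n(\tilde p_n,p)\le\Big(1+\frac{C_0}{\log n}\Big)R_n^*(p)+MH^{C_J}n^{-1+1/J}, \tag{2.10}$$

*where $C_0$ is an absolute constant and $C_J$ depends only on $J$.*

**Proof.** We start with the standard hold-out argument (Massart 2007). Condition on the first $n_1$ observations and fix an index $k$. Let $Z(f)=n_2^{-1}\sum_{i>n_1}f(X_i)-\int fp$. We have $|f_j-f_k|\le M$ and $\int(f_j-f_k)^2p\le M\|f_j-f_k\|^2$. By Bernstein's inequality and a union bound, for $z>0$, with probability at least $1-e^{-z}$,

$$2Z(f_j-f_k)\le\frac\theta2\|f_j-f_k\|^2+\lambda(\omega_j+z)\qquad\text{for all }j.$$

Compare the values of (2.9) at its minimizer and at $k$, and integrate over $z$. This gives

$$(1-\theta)R_n(\tilde p_n,p)\le(1+\theta)\,\mathbb E\|f_k-p\|^2+\lambda(\omega_k+1). \tag{2.11}$$

Now fix $\mu$ of finite risk, and put $b=\|A_\mu p-p\|$. We exhibit a good candidate. Let $\bar p=\Pi p$, with value $\bar p_x\le M$ on $F_x$, and define

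$$\mathcal V(W)=\sum_x\bar p_x\|We_x\|^2.$$

Then $\mathbb E\xi=\bar p$ and $\mathbb E\|W(\xi-\bar p)\|^2\le\mathcal V(W)/n_1$. From (2.8),

$$\hat p_{B,W}-\bar p=(I-B+W)^{-1}\big[W(\xi-\bar p)+B\bar p-\bar p\big].$$

Clipping does not increase the distance to $p$, so the corresponding candidate satisfies

$$\mathbb E\|f_k-p\|^2\le(1-3\theta)^{-2}\Big(\|B\bar p-\bar p\|^2+\frac{\mathcal V(W)}{n_1}\Big)+\frac1{n^2}. \tag{2.12}$$

Let $T_g^\circ$ be a nearest point of $\mathcal T$ to $T_g$. Put $A=\int T_g^\circ\,d\mu$ and $T_\mu=\int T_g\,d\mu$.

*Bias.* Assumption B and $\|p\|^2\le M$ give

$$\|T_g^\circ\bar p-\bar p-\Pi_0(gp-p)\|\le3\sqrt M/n.$$

Hence $\|A\bar p-\bar p\|\le b+3\sqrt M/n$. With $E$ from Theorem 2.1, it also follows that

$$\int\operatorname{dist}(T_g^\circ\bar p-\bar p,\Pi_0E)\,d\mu\lesssim b+\sqrt M/n.$$

Apply Lemma 2.1 with a sufficiently large $m\lesssim1$. We obtain $s\lesssim n^{1/J}$ and $B\in\mathcal B_s$ with

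$$\|B-A\|\le2\theta,\qquad\|B\bar p-\bar p\|\le(1+\theta)b+5\sqrt M/n. \tag{2.13}$$

*Variance.* Let $v_0(z)=a_0^{-1}\sum_D\mu\{g:gz\in D\}^2$, where the sum is over the coarse cells. Then $v_0\le\min(v_\mu,1/a_0)$. By the Cauchy–Schwarz inequality, $\|T_\mu e_x\|^2\le\int_{F_x}v_0$. Assumption B now gives

$$\mathcal V(T_\mu)\le\int v_0\bar p\le\int v_\mu p+1.$$

The functional $\mathcal V^{1/2}$ is a seminorm, and $\mathcal V(A-T_\mu)\le M/n^2$. So the matrix $W$ of Lemma 2.2 satisfies

$$\mathcal V(W)^{1/2}\le(1+\theta)\Big[\Big(\int v_\mu p+1\Big)^{1/2}+\frac{\sqrt M}n\Big]. \tag{2.14}$$

Since $\|B-W\|\le3\theta$, the pair $(B,W)$ is in the list. Insert (2.13) and (2.14) into (2.12). Using (1.1), $\|A_\mu p\|^2\le M$ and $(x+y)^2\le(1+\theta)x^2+2y^2/\theta$, we get

$$\mathbb E\|f_k-p\|^2\le(1+C\theta)R_n(\hat p_\mu,p)+CM/n$$

with $C$ absolute. Finally $\omega_k\lesssim n^{1/J}$ and $\lambda\lesssim M/n$, so (2.11) yields (2.10). □

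## 3. Application to finite groups

Let $\mathcal X$ have $N$ points and carry the uniform probability measure. Take the points as both cells and coarse cells, and let $\mathcal T$ be the set of permutation matrices of $G$. Assumptions A and B then hold for every $p$, and Theorem 2.2 gives the following.

**Theorem 3.1.** *Let $G$ be any group of permutations of $\mathcal X$. For every density $p\le M$, the estimator $\tilde p_n$ built with this $M$ satisfies (2.10) with $H=\log(2nN|G|)$. In particular, if $M$ is fixed and $\log(N|G|)=n^{o(1)}$, then (1.2) holds for every $\delta>0$ and all large $n$.*

The next result shows that neither the positivity of $\mu$ nor a restriction on the size of $G$ can be dropped. For signed $\mu$, we define $\hat p_\mu$ by linearity.

**Proposition 3.1.** *There is an absolute constant $c>0$ with the following properties.*

*(i) For each $n\ge1000$ there are a set $\mathcal X$, a group $G$ of order at most $9n$, and a family of densities with values in $[1/2,3/2]$, whose minimax MISE is at least $cn^{-1/2}$. For each density of the family, some signed $\mu$ of mass 1 and total variation at most 3 has $R_n(\hat p_\mu,p)\le16/n$.*

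*(ii) Let $N\le n$ be even and let $G$ be the full symmetric group. There is a family of densities with values in $[1/2,3/2]$, whose minimax MISE is at least $cN/n$, and on which $R_n^*(p)\le2/n$.*

**Proof.** Both parts use Assouad's argument. Suppose that the functions $p_\epsilon=p_0+\sum_{b\le r}\epsilon_b\psi_b$, $\epsilon\in\{\pm1\}^r$, are densities bounded below by $1/2$, and that the $\psi_b$ are orthogonal with $\|\psi_b\|^2=\kappa\le1/(8n)$. If one sign is changed, the Kullback divergence between the two samples is at most $8n\kappa\le1$. By Pinsker's inequality, each sign is missed with average probability at least $(1-2^{-1/2})/2>1/7$. So the minimax MISE is at least $r\kappa/7$.

(i) Choose a prime $q\in[\sqrt n,3\sqrt n]$. Let $\mathcal X=\mathbb F_q$, and let $G$ consist of the maps $x\mapsto ax+b$ with $a\ne0$. Let $\chi$ be the Legendre symbol and $\chi_b=\chi(\cdot-b)$. The classical identity $\langle\chi_b,\chi_{b'}\rangle=\mathbb 1\{b=b'\}-1/q$ shows that the functions $\chi_b-\chi_{-b}$, $1\le b\le(q-1)/2$, have squared norm 2 and are orthogonal to each other and to $\chi$. Put

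$$u=\frac1q\sum_b\epsilon_b(\chi_b-\chi_{-b}),\qquad p_\epsilon=1+\frac{\chi+u}4.$$

Here $|u|\le1$, $r=(q-1)/2$ and $\kappa=1/(8q^2)$, which gives the lower bound.

Let $\mu_0$ be uniform on $G$. Let $\mu_1$ give weight $\chi(a)/(q-1)$ to $x\mapsto ax$, so that $A_{\mu_1}$ is the orthogonal projection onto $\chi$. Let $\mu_2$ give weight 1 to the identity and weight $\pm\epsilon_b/q$ to the translation by $\pm b$. The measure $\mu=\mu_0+\mu_2*\mu_1$ has mass 1 and total variation at most 3, and

$$A_\mu f=\langle f,1\rangle+\frac{\langle f,\chi\rangle}{\|\chi\|^2}(\chi+u).$$

Therefore $A_\mu p_\epsilon=p_\epsilon$ and $|k_\mu|\le4$, so the risk is at most $16/n$.

(ii) Take $p_0=1$ and $\psi_b=(N/(16n))^{1/2}(\mathbb 1_{\{2b\}}-\mathbb 1_{\{2b-1\}})$. Then $r=N/2$ and $\kappa=1/(8n)$. If $\mu$ is uniform on the permutations that preserve $p_\epsilon$, it has no bias and $v_\mu\equiv2$. □

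The signed averages in (i) can also be approximated in operator norm by short sums, by (2.4). Such approximation alone therefore cannot prove Theorem 3.1.

## 4. Application to density estimation in $\mathbb R^d$

Let $G$ be the group of maps $gx=g_0x+z$ with $|\det g_0|=1$. Volume preservation is needed. Otherwise the oracle could take $gx=\varepsilon x+X'$ with $X'\sim p$, and its risk would tend to zero with $\varepsilon$.

For $0<\alpha\le1$ and $Q\ge1$, let $\mathcal P(\alpha,Q)$ be the set of densities with

$$\|p\|_\infty\le Q,\qquad\int|x|^\alpha p(x)\,dx\le Q,\qquad\|p(\cdot+z)-p\|\le Q|z|^\alpha\quad(z\in\mathbb R^d).$$

These densities need not be continuous, compactly supported or bounded below.

**Theorem 4.1.** *There is an estimator $\tilde p_n$, depending only on $n$ and $d$, with the following property. For all $\alpha$, $Q$ and $\delta>0$, inequality (1.2) holds for every $p\in\mathcal P(\alpha,Q)$ and every $n\ge n_0(d,\alpha,Q,\delta)$.*

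**Proof.** Let $\ell=\lceil\log n\rceil$ and $r=2^{\ell^2}$. Partition $\mathcal X_0=[-r,r)^d$ into coarse cubes of side $2^{-\ell^2}$ and cells of side $2^{-\ell^3}$. Take $M=\log n$. We verify Assumptions A and B with $H=(\log n)^4$ for large $n$. The result then follows from Theorem 2.2 with $J>1/\delta$.

We regard $g$ as a $(d+1)\times(d+1)$ matrix and use two geometric bounds. First, for $S=[-s,s]^d$ with $s\ge1$,

$$|S\cap gS|\le C_ds^{d+1}/\|g\|. \tag{4.1}$$

Indeed, if the intersection is non-empty, then $\|g\|\le C_ds\|g_0\|$. Also, $S\cap g^{-1}S$ lies in a slab of width $2\sqrt d\,s/\|g_0\|$.

Second, if $F\subset\mathcal X_0$ is a cube of side at most one and $\|g\|,\|g'\|\le\Gamma$, then

$$|gF\,\triangle\,g'F|\le C_d(\Gamma r)^d\|g-g'\|. \tag{4.2}$$

This holds because the two sets are convex, have diameter at most $\sqrt d\,\Gamma$, and are at Hausdorff distance at most $C_dr\|g-g'\|$.

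*Assumption B.* By (2.3) and (4.1), all entries of $T_g$ are below $1/(nN^2)$ when $\|g\|\ge\Gamma=\exp(C_d\ell^3)$, for a suitable $C_d$. Let $\mathcal T$ consist of the zero matrix and the matrices $T_g$ for $g$ in a fine net of $\{\|g\|\le\Gamma\}$. By (4.2), a net of cardinality $\exp(O(\ell^3))$ suffices.

Averaging over the cubes of a grid of side $h$ changes $p$ by at most $C_dQh^\alpha$ in $L_2$. Also $\int_{\mathcal X_0^c}p^2\le Q^2r^{-\alpha}$. Hence, for large $n$,

$$\|p-\Pi_0p\|\le n^{-4},\qquad\|\Pi p-p\mathbb 1_{\mathcal X_0}\|_1\le C_dQr^{d/2}2^{-\alpha\ell^3}\le a_0.$$

*Assumption A.* From now on, constants may depend on $d$, $\alpha$ and $Q$. The moment condition gives $\|p\|\ge c>0$. If $\|gp-p\|\le\|p\|$, then for every cube $S$ as in (4.1),

$$\frac{c^2}2\le\langle gp,p\rangle\le Q^2|S\cap gS|+2Q\int_{S^c}p.$$

Choosing $S$ large and using (4.1), we find that $\|g\|$ is at most a constant $\Gamma_0$. Take

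$$U=\{g:\|g\|\le\Gamma_0\},\qquad U_0=\{g:\|g-I\|\le2^{-\ell^3}\}.$$

The Haar measure of $\{\|g\|\le R\}$ is bounded by a polynomial in $R$, and $\operatorname{vol}(U_0)\ge\exp(-C\ell^3)$. This gives condition 2.

For $z\in U_0$ and $g\in U$, the element $\gamma=g^{-1}zg$ satisfies $\|\gamma-I\|\le C2^{-\ell^3}$. Apply (4.2) to each of the $\exp(O(\ell^2))$ coarse cubes. Then

$$\|zgp-gp\|=\|\gamma p-p\|\le2n^{-4}+e^{C\ell^2}2^{-\ell^3/2},$$

which gives condition 3 for large $n$. □

To remove the remainder, we need a lower bound on the risk of the oracle. It plays the part of Lemma 4.1 in Rigollet (2006).

**Lemma 4.1.** *For every bounded density $p$ on $\mathbb R^d$ there is $c>0$ such that $R_n^*(p)\ge cn^{-4/5}$ for all large $n$.*

**Proof.** Constants may depend on $p$. Let $q$ be the density of $X_1+X_2-X_3$. It is continuous and vanishes at infinity. Since affine maps commute with this combination, Young's inequality gives

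$$\|gq-q\|_\infty\le3\|p\|\,\|gp-p\|.$$

Put $\psi=(q-\|q\|_\infty/2)_+$. Let $m$ and $\Sigma$ be the mean and the (non-singular) covariance matrix of the density $\psi/\int\psi$.

Suppose that $\|gp-p\|\le\varepsilon$, with $\varepsilon$ small. Then $g\psi$ is supported in a fixed compact set and is uniformly within $C\varepsilon$ of $\psi$. Comparing moments gives

$$|gm-m|+\|g_0\Sigma g_0^\top-\Sigma\|\le C\varepsilon.$$

Let $\varrho(x)=|\Sigma^{-1/2}(x-m)|$, and fix a ball $S$ with $\int_Sp\ge1/2$. It follows that $|\varrho(gx)-\varrho(x)|\le C\varepsilon$ for $x\in S$.

If $\|A_\mu p-p\|>n^{-2/5}$, the squared bias exceeds $n^{-4/5}$. Otherwise, by (2.2), $\|gp-p\|\le Cn^{-1/5}$ with $\mu$-probability at least $1/2$. For $x\in S$, the law of $gx$ then gives mass at least $1/2$ to an ellipsoidal shell of volume at most $Cn^{-1/5}$. Hence $v_\mu\ge cn^{1/5}$ on $S$, and (1.1) completes the proof. □

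**Corollary 4.1.** *For every density $p$ belonging to some $\mathcal P(\alpha,Q)$,*

$$R_n(\tilde p_n,p)\le\big(1+O(1/\log n)\big)\inf_\mu R_n(\hat p_\mu,p),$$

*where the infimum is over all probability measures on the volume-preserving affine group. The $O$ term may depend on $p$.*

This follows from Theorem 4.1 with $\delta<1/5$ and Lemma 4.1.

The oracle can be far better than ordinary kernel smoothing. Let $p$ be twice continuously differentiable, compactly supported and elliptically symmetric, with unknown centre and shape. In coordinates where $p$ is radial, let $\mu$ apply a uniform orthogonal map and then a translation uniform on the ball of radius $h$. The squared bias is $O(h^4)$, and $v_\mu(x)\le Ch^{-1}|x|^{1-d}$. So $\tilde p_n$ has MISE $O(n^{-4/5})$ in every dimension, against the usual rate $n^{-4/(4+d)}$ of a non-negative kernel. The corollary applies equally when such a symmetry is partial or approximate.

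The Epanechnikov and rectangular kernels, which lie outside Rigollet's class, are among the choices of the oracle. Signed kernels such as the sinc kernel are not. They can be accommodated by appending his estimator, computed from the first $n_1$ observations and clipped, to the list in (2.9) with weight one. Inequality (2.11) then applies to it as well.

## 5. Conclusion

Under the stated conditions on the density and the size of the group, the best augmentation law can be matched with leading constant $1+O(1/\log n)$ and a remainder within $n^\delta$ of the parametric order. Positivity and the group law take the place of the common Fourier basis and of monotonicity.

Two questions remain open. We do not know whether $n^\delta$ can be replaced by a power of $H$. Also, our estimator searches a very large list, and we do not know whether an efficient algorithm can achieve (1.2).

## 6. Proof of Theorem 2.1

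The proof improves an approximation of $gp-p$ through a decreasing sequence of time scales of the random walk driven by $\mu$. This scheme comes from the study of harmonic functions on groups (Kleiner 2010; Shalom and Tao 2010). Bounding Hellinger gradients by entropy is an idea we take from Benjamini *et al.* (2015) and Ozawa (2018). Here $\mu$ may be asymmetric and may have long jumps, so the notion of distance on $G$ must be constructed along the way.

Normalize $\|p\|=1$ and put $\beta=\max(\|A_\mu p-p\|,1/n)$. If $\beta>1$, take $E=\{0\}$. Otherwise set

$$\Lambda=\beta^{-1/J}\le n^{1/J},\qquad t_j=\Lambda^{J-j},$$

so that $t_0=1/\beta\le n$ and $t_J=1$.

Call a continuous function $\tau:G\to[0,\infty)$ a *gauge* if $\tau(e)=0$, $\tau(g^{-1})=\tau(g)$ and $\sqrt\tau$ is subadditive. A sum of gauges is a gauge.

For a measure $\nu\le\mu$, let $(Y_s^\nu)_{s\ge0}$ be the walk that starts at $e$ and is multiplied on the right by jumps arriving with Poisson intensity $ds\,\nu(dg)$. As an operator on $L_2$,

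$$\mathbb EY_s^\nu=e^{-sL_\nu},\qquad L_\nu=\int(I-g)\,\nu(dg).$$

We construct subspaces $E_j$ and gauges $\tau_0\le\tau_1\le\dots\le\tau_J$ with the following properties. Let $\mu_0=\mu$, and let $\mu_{j+1}$ be the restriction of $\mu$ to $\{\tau_j\le t_j\}$. Then $\dim E_j\le j\lceil\Lambda\rceil$ and

$$\operatorname{dist}(gp-p,E_j)\lesssim\beta\big(t_j+\tau_j(g)\big)\qquad(g\in G), \tag{6.1}$$

$$\int\tau_j\,d\mu\lesssim1,\qquad\mathbb E\tau_j(Y_s^{\mu_j})\lesssim s\quad(0<s\le t_j). \tag{6.2}$$

There are only $J$ steps, so the implied exponents depend only on $J$. Integrating (6.1) for $j=J$ proves the theorem.

For $j=0$, take $E_0=\{0\}$ and $\tau_0(g)=t_0\|gp-p\|^2$. Then (6.1) holds because $\beta t_0=1$. Both parts of (6.2) follow from (2.2) and the bound $\|e^{-sL_\mu}p-p\|\le s\beta$.

Now assume (6.1) and (6.2) for some $j<J$. Write $t=t_j$, $\tau=\tau_j$, $\nu=\mu_{j+1}$ and $Y=Y^\nu$. We have $\nu\le\mu_j$ and

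$$\{\tau\le t\}\subset\{\tau_0\le t_0\}\subset U,\qquad\mu(\tau>t)\lesssim1/t. \tag{6.3}$$

Let $\zeta$ be exponential with mean $t$ and let $Z$ be uniform on $U_0$, with $Y$, $\zeta$ and $Z$ independent.

**Lemma 6.1.** *We have $\mathbb E\tau(Y_s)\lesssim s$ for $s\le t$. There are a number $h\lesssim1$ and a random integer $K\ge1$, with $\mathbb P(K>k)\le e^{-k/h}$ for all integers $k\ge0$, such that $Y_\zeta$ is a product of $2K$ elements of $\{\tau\le t\}$.*

**Proof.** Let $h_1\lesssim1$ be an integer bounding the constants in (6.2). On $[0,s]$, the walk $Y$ has the law of $Y^{\mu_j}$ conditioned to make no jump in $\{\tau>t\}$. For $s\le t/h_1$, this event has probability at least $1/e$, so $\mathbb E\tau(Y_s)\le eh_1s$. For $s\le t$, cut $[0,s]$ into $h_1$ equal pieces. Subadditivity then gives $\mathbb E\tau(Y_s)\le h_2s$ with $h_2=eh_1^2$.

Put $\sigma_0=0$, and let $\sigma_{k+1}$ be the first time $s>\sigma_k$ at which $\tau(Y_{\sigma_k}^{-1}Y_s)>t$. Let $s_0=t/(16h_2)$. For $s\le s_0$, we have $\mathbb P(\tau(Y_s)>t/4)\le1/4$.

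If $\sigma_1\le s_0$ and $\tau(Y_{\sigma_1}^{-1}Y_{s_0})\le t/4$, then $\tau(Y_{s_0})>t/4$. The strong Markov property therefore gives $\frac34\mathbb P(\sigma_1\le s_0)\le\frac14$. Consequently,

$$\mathbb Ee^{-\sigma_1/t}\le1-\tfrac23\big(1-e^{-s_0/t}\big)\le e^{-1/h}$$

for some $h\lesssim1$.

Let $K=\min\{k:\sigma_k>\zeta\}$. Then $\mathbb P(K>k)=(\mathbb Ee^{-\sigma_1/t})^k$. Each of the $K-1$ completed increments is an element of $\{\tau\le t\}$ followed by one jump, which also lies in this set. The last increment lies in $\{\tau\le t\}$ too, as does $e$. □

Let $f$ be the density of $Y_\zeta Z$ with respect to $\operatorname{vol}$. By left invariance, $f\le1/\operatorname{vol}(U_0)$, and the density of $gY_\zeta Z$ is $gf=f(g^{-1}\cdot)$. Define

$$\Delta_g=\sqrt{gf}-\sqrt f,\qquad\rho(g)=\int\Delta_g^2\,d\operatorname{vol}.$$

Then $\rho$ is a gauge and $\rho\le2$.

**Lemma 6.2.** *We have $\mathbb E\rho(Y_s)\lesssim s/t$ for $s\le t$, and $\int\rho\,d\nu\lesssim1/t$.*

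**Proof.** Put $\Psi=-\log(\operatorname{vol}(U_0)f)\ge0$. Consider the probability density

$$f_*=\sum_{k\ge1}2^{-k}\frac{\mathbb 1_{U^{2k}U_0}}{\operatorname{vol}(U^{2k}U_0)}.$$

By Lemma 6.1 and (6.3), $Y_\zeta Z\in U^{2K}U_0$. Non-negativity of the Kullback divergence and condition 2 of Assumption A give

$$\int f\Psi\le-\mathbb E\log\big(\operatorname{vol}(U_0)f_*(Y_\zeta Z)\big)\le(2H+1)\mathbb EK\lesssim1.$$

The squared Hellinger distance is at most the Kullback divergence. By left invariance, it follows that

$$\rho(g)\le\int(gf)\Psi-\int f\Psi.$$

The average of $gf$ over the law of $Y_s$ is the density of $Y_{s+\zeta}Z$. It is at most $e^{s/t}f$, because the density of $s+\zeta$ is at most $e^{s/t}$ times that of $\zeta$. Hence

$$\mathbb E\rho(Y_s)\le(e^{s/t}-1)\int f\Psi\lesssim s/t.$$

For the second claim, consider the event of exactly one jump in $[0,1]$. It gives $\mathbb E\rho(Y_1)\ge e^{-1}\int\rho\,d\nu$, and $t\ge1$. □

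Set $\tau_{j+1}=\tau+t\rho$. By Lemma 6.2 and (6.3),

$$\int\tau_{j+1}\,d\mu\le\int\tau\,d\mu+t\int\rho\,d\nu+2t\,\mu(\tau>t)\lesssim1.$$

Together with Lemmas 6.1 and 6.2, this proves (6.2) for $j+1$.

It remains to prove (6.1). Let $P$ be the orthogonal projection onto $E_j^\perp$, and put $u(g)=P(gp-p)$.

**Lemma 6.3.** *There is a measurable map $\bar w:G\to L_2$ with $\sup_x\|\bar w(x)\|\lesssim\beta t$ such that*

$$\Big\|u(g)-\int\bar w\,(gf-f)\,d\operatorname{vol}\Big\|\le14\beta\qquad\text{whenever }\tau(g)\le t.$$

**Proof.** Put $q=(I+tL_\nu)p$ and $w(x)=P(xq-p)$. Since $\mathbb EY_\zeta=(I+tL_\nu)^{-1}$, we have

$$u(g)=\mathbb Ew(gY_\zeta). \tag{6.4}$$

The definition of $\nu$ gives

$$w(x)=u(x)-tPx(A_\mu p-p)+t\int_{\{\tau>t\}}\big(u(xg)-u(x)\big)\,\mu(dg).$$

Use (6.1), the inequality $\tau(xg)\le2\tau(x)+2\tau(g)$, and (6.2) and (6.3). The last integral has norm $\lesssim\beta(1+\tau(x)/t)$. Therefore

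$$\|w(x)\|\lesssim\beta\big(t+\tau(x)\big). \tag{6.5}$$

We also have the crude bound $\|w(x)\|\le2+2t\le4n$. Condition 3 of Assumption A and (6.3) give

$$\|w(xZ)-w(x)\|\le\|Zq-q\|\le(1+2t)n^{-2}\le3\beta. \tag{6.6}$$

Let $\tau(g)\le t$. By Lemma 6.1, $\tau(gY_\zeta)\le(2K+1)^2t$. Hence (6.5) and (6.6) give $\|w(gY_\zeta Z)\|\lesssim\beta tK^2$. Since $\mathbb P(K>\lceil2h\log n\rceil)\le n^{-2}$, there is a level $w_*\lesssim\beta t$, independent of $g$, with

$$\mathbb P\big(\|w(gY_\zeta Z)\|>w_*\big)\le n^{-2}.$$

Put $\bar w=w\,\mathbb 1\{\|w\|\le w_*\}$. From (6.4), (6.6) and the crude bound,

$$\Big\|u(g)-\int\bar w\,(gf)\,d\operatorname{vol}\Big\|\le3\beta+\frac4n\le7\beta.$$

Apply this also to $g=e$, where $u(e)=0$, and subtract. □

Now use the identity $gf-f=2\sqrt f\,\Delta_g+\Delta_g^2$. The quadratic term contributes

$$\Big\|\int\bar w\,\Delta_g^2\,d\operatorname{vol}\Big\|\lesssim\beta t\rho(g).$$

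The linear term is $2\Phi\Delta_g$, where $\Phi\phi=\int\bar w\sqrt f\,\phi\,d\operatorname{vol}$. This operator from $L_2(G)$ to $L_2(\mathcal X)$ does not depend on $g$, and

$$\|\Phi\|_{\rm HS}^2=\int\|\bar w\|^2f\,d\operatorname{vol}\lesssim\beta^2t^2.$$

Let $E'$ be the span of its first $\lceil\Lambda\rceil$ left singular vectors. The remaining singular values are at most $\|\Phi\|_{\rm HS}/\sqrt\Lambda$. For $\tau(g)\le t$, Lemma 6.3 thus yields

$$\operatorname{dist}(u(g),E')\lesssim\beta\Big(1+t\rho(g)+t\sqrt{\rho(g)/\Lambda}\Big)\lesssim\beta\big(t_{j+1}+t\rho(g)\big),$$

because $t/\Lambda=t_{j+1}\ge1$. For $\tau(g)>t$, the induction hypothesis already gives $\|u(g)\|\lesssim\beta\tau(g)$. So (6.1) holds for $j+1$ with $E_{j+1}=E_j+E'$. This completes the induction and the proof of Theorem 2.1. □
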